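# ON THE TIME AT WHICH A RANDOM ONE LAYER CNN COPIES ITS TEXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a wide one layer CNN with random filters, the images of zero Gram matrix energy are known. Without a nonlinearity they are the random phase versions of the exemplar. With a ReLU they are only its shifts. We ask which of these gradient descent on the ReLU energy actually produces. For every exemplar with bounded spectrum, we show that it first produces a random phase texture, whose autocorrelation solves an explicit convex problem. For a whitened exemplar with $n$ pixels we follow the whole trajectory. The texture is almost motionless until time $(1+o(1))\frac{4}{3\pi}\sqrt{n/(2\log n)}$. It then turns into a shifted copy of the exemplar, in a time that does not grow with $n$.

*Key Words* – Texture Generation, Random Weights, Gradient Descent, Memorization

## I. Introduction

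Gatys et al. [1] generate a texture by running gradient descent on a noise image until the Gram matrices of its CNN features match those of an exemplar. Ustyuzhaninov et al. [2] found that one layer of random filters is enough. Mongia et al. [3] then described the images of zero energy when there are many filters. In the linear model these are all images with the exemplar's Fourier magnitudes, which gives the random phase noise of Galerne et al. [4]. In the ReLU model they are only the shifts of the exemplar. The authors of [3] point out that descent might instead stop at local minima, which their analysis does not describe.

So the model whose solutions are new textures is not the model used in practice. Does descent on the ReLU energy give a random phase texture, a copy, or something else?

In Section III we show that it first gives a random phase texture, whose spectrum in general differs from the exemplar's (Theorem 2). In Section IV we prove the main result (Theorem 8). For a whitened exemplar, with probability tending to one, this texture survives for a long time that we determine to first order, and is then abruptly replaced by a copy. In particular, descent is not trapped away from the exemplar.

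## II. Preliminaries

Signals are real functions on an abelian group of odd order $n$. This covers 1-D signals and 2-D images with circular convolution. We write $S^t$ for the shift by $t$, $e_t$ for the unit impulse at $t$, $|v|$ for the Euclidean norm and $|v|_j$ for the $\ell^j$ norm. The Fourier transform is normalized so that $|v|^2=\operatorname{avg}_k|\hat v_k|^2$. We put
$$[v]=\max_{k\ne0}|\hat v_k|\le |v|_1\le\sqrt n\,|v|.$$
The autocorrelation of $y$ is $c^y_t=\langle y,S^ty\rangle$. Scalar functions and products act entrywise. The constants $C,c>0$ do not depend on $n$, which is large. Differential inequalities hold almost everywhere.

As in Section IV of [3], the filters $w_1,\dots,w_N$ are as large as the signal. We take them to be independent standard Gaussian vectors. For an exemplar $x$, set
$$G^y_{ij}=\sum_t\langle w_i,S^ty\rangle_+\langle w_j,S^ty\rangle_+,\qquad E_N(y)=\frac{2\pi^2}{nN^2}\|G^y-G^x\|_F^2 .\tag{1}$$
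We fix brightness and contrast, so that all signals lie on the sphere
$$\mathbb S=\Big\{y:\ |y|=1,\ \sum_ty_t=1\Big\}.$$
The *white* signals form the torus $\mathbb T=\{y\in\mathbb S:|\hat y_k|=1\text{ for all }k\}$.

The algorithm starts from noise $\xi$, uniform on $\mathbb T$ and independent of the filters. A step replaces $y$ by the point of $\mathbb S$ nearest to $y-\nu\nabla E_N(y)$, where the derivative of the ReLU at $0$ is taken to be $0$. The $j$th iterate is denoted $y(\tau)$, with $\tau=j\nu$.

Let $J(\rho)=\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)$ and $z_t=\langle y,S^tx\rangle$. Define
$$E(y)=\tfrac12\sum_t\big(J(c^y_t)^2-2J(z_t)^2+J(c^x_t)^2\big).\tag{2}$$
A curve solves a differential equation *with forcing $\varsigma$* if the two sides differ by at most $\varsigma$ in Euclidean norm. A *path* is a Lipschitz curve in $\mathbb S$ that solves $\dot y=-\operatorname{grad}E(y)$ with forcing $n^{-5/4}$. Here grad is the gradient on $\mathbb S$.

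**Theorem 1.** *If $N\ge n^6$ and $\nu\le n^{-4}$, then with probability at least $1-e^{-cn}$ over the filters, the iterates lie on a path for every $x$ and $\xi$.*

*Proof.* Let
$$W_N(v,v')=\frac1N\sum_i\mathbf 1\{\langle w_i,v\rangle>0,\ \langle w_i,v'\rangle>0\}\,w_iw_i^\top,\qquad \mathcal K_N(v,v')=v^\top W_Nv'.$$
Then $\nabla_v\mathcal K_N=W_Nv'$, and
$$E_N=\frac{2\pi^2}n\sum_{s,t}\big(\mathcal K_N(S^sy,S^ty)^2-2\mathcal K_N(S^sx,S^ty)^2+\mathcal K_N(S^sx,S^tx)^2\big).$$
For unit vectors at angle $\vartheta$ we have $2\pi\,\mathbb E\mathcal K_N=J(\cos\vartheta)$ [5] and $2\pi\,\mathbb EW_Nv'=(\pi-\vartheta)v'+\sin\vartheta\,v$. Replacing $W_N$ by its mean therefore gives (2), with a gradient whose size and Lipschitz constant are $O(n)$.

By [6, Theorem 3.2], if $N\ge Cn\eta^{-2}\log(1/\eta)$, then $\sup_{v,v'}\|W_N-\mathbb EW_N\|\le\eta$ with probability at least $1-e^{-cn}$. Taking $\eta=n^{-2.3}$, the two gradients differ by $O(n^{-1.3})$. Interpolate between iterates by letting the step size run from $0$ to $\nu$. This adds an error $O(\nu n^2)$. ∎

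Since $J'=\pi/2+\arcsin\rho$, we can write
$$J^2=1+\pi\rho+u(\rho),\qquad u(\rho)=b\rho^2+g(\rho),\qquad b=1+\pi^2/4,$$
where $g$ has nonnegative Taylor coefficients and begins with $\frac\pi2\rho^3$. We have $u''>0$ on $(-1,1)$, and $u(\rho),\ \rho u'(\rho)\ge c\rho^2$ on $[-1,1]$. With $h=g'$ and $\alpha=3\pi/4$,
$$h(\rho)=2\alpha\rho^2+O(|\rho|^3),\qquad h(1)-b=2\pi^2-\pi-3b>6 .\tag{3}$$
On $\mathbb S$ the sums $\sum c^y_t$ and $\sum z_t$ are constant, and $|z|^2=\langle c^x,c^y\rangle$. Dropping an additive constant from now on,
$$E=\Phi-\sum_tg(z_t),\qquad \Phi=\tfrac12\sum_tu(c_t^y)-b\langle c^x,c^y\rangle.\tag{4}$$
Along a path, $\dot E\le-\frac12|\operatorname{grad}E|^2+\frac12n^{-5/2}$.

## III. Theory for the First Texture

The autocorrelations of points of $\mathbb S$ form a simplex, on which $\Phi$ is strictly convex. Let $c^*$ be the minimizer and $P^*=\widehat{c^*}$. Define a random phase texture $y^*$ by $\hat y^*_k=\sqrt{P_k^*}\,\hat\xi_k$.

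**Theorem 2.** *For all $K,\eta>0$ there are $\tau_0,c>0$ with the following property. If $x\in\mathbb S$ and $[x]\le K$, then with probability $1-o(1)$ every path from $\xi$ satisfies $|y(\tau)-y^*|\le\eta$ for $\tau_0\le\tau\le c\log n$.*

*Proof.* Put $q=u'(c^y)-2bc^x$. The gradient flow $y^0$ of $\Phi$ obeys $\dot{\hat y}_k=-\lambda_k\hat y_k$ for $k\neq0$. Here $\lambda_k=\hat q_k+\mu$ is real, and $\mu$ is the multiplier that preserves the norm. Thus $y^0$ keeps the phases of $\xi$, and its power spectrum $P(\tau)$ is deterministic.

We have $\Phi\ge c|c^y|^2-C$ and $\sum|g(z_t)|\le C$. Hence $|c^*|\le C$, and $|c^y|\le C$ along both $y^0$ and $y$ for $\tau\le n$. Since $[h(c^y)]\le C|c^y|^2$, it follows that $|\mu|\le C$ and $\lambda_k\ge-C$ at all points of both curves.

By convexity, along $y^0$,
$$\frac d{d\tau}\operatorname{avg}P^*\log\frac{P^*}P=2\langle q,c^*-c^{y^0}\rangle\le-4(\Phi-\min\Phi).$$
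This relative entropy is nonnegative and starts below $|c^*|^2$. Since $\Phi$ decreases, $\Phi-\min\Phi\le C/\tau$.

On the other hand, optimality of $c^*$ shows that $2(\Phi-\min\Phi)$ is at least
$$\sum_t\big(u(c^{y^0}_t)-u(c_t^*)-u'(c_t^*)(c_t^{y^0}-c_t^*)\big).$$
At all but $C$ lags, both arguments lie in $[-\frac12,\frac12]$, where $u''\ge c$. Strict convexity handles the other lags. So $|y^0-y^*|^2\le|c^{y^0}-c^*|\to0$ as $\tau\to\infty$, uniformly in $n$.

Now let $\delta=y-y^0$. Write $\Delta$ for differences between the two curves and $\bar\lambda$ for the mean of their multipliers. Monotonicity of $u'$ gives
$$\langle\delta,\Delta\operatorname{grad}\Phi\rangle=\tfrac12\langle\Delta q,\Delta c^y\rangle+\operatorname{avg}\bar\lambda|\hat\delta|^2\ge-C|\delta|^2.$$
The gradient of $\sum g(z_t)$ has norm at most $C|z|_4^2\le C(|z^0|_4^2+|\delta|)$. The phases are independent, so $\mathbb E|z^0|_4^4\le C/n$. With probability $1-o(1)$ we therefore have $\int_0^{\log n}|z^0|_4^2\,d\tau\le n^{-1/3}$. Gronwall's inequality then gives $|\delta|\le Cn^{-1/3}e^{C\tau}$ for $\tau\le\log n$. ∎

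If every $P_k^*$ is positive, optimality says that $\hat q_k$ is constant for $k\ne0$. This gives
$$c^*_t+\frac{h(c_t^*)}{2b}=c_t^x+O(1/n)\qquad(t\ne0).\tag{5}$$
The linear model has $c^*=c^x$, whereas the ReLU weakens positive correlations. For example, (5) turns a correlation of $0.9$ into about $0.6$. If $x$ is white, then $y^*=\xi$.

## IV. Copying in the ReLU Case with a White Exemplar

Let $x\in\mathbb T$, with arbitrary phases. The map $y\mapsto z$ is orthogonal, commutes with shifts, and preserves $\mathbb S$ and the law of $\xi$. So we may assume $x=e_0$. Put
$$\ell=\log n,\qquad L=\sqrt{\ell/n},\qquad \epsilon=\ell^{-1/4},\qquad T=\frac1{\sqrt2\,\alpha L}.$$

To leading order, each entry of the signal will obey $\dot\rho=\alpha\rho^2$. The largest entry starts near $\sqrt2L$, so it should blow up at time $T$. There are two difficulties.

1. The energy holds the Fourier magnitudes near one, which couples all the entries. Cauchy–Schwarz bounds this coupling only by about $n^{-1/2}$, while the leading term has size $\ell/n$. Theorems 3–5 show that the coupling is in fact smaller than the leading term.
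2. The largest entries are too close together for these estimates to select a winner. We will show that a small push, which hardly changes the law of $\xi$, produces one.

First we set up the equations. Let $h^\flat$ equal $h$ on $[-100L,100L]$ and continue along its tangent lines outside. Let $H$ be either $h$ or $h^\flat$. On $[-\frac12,\frac12]$ both have $H(0)=H'(0)=0$ and a $C$-Lipschitz derivative.

Write $f=H(y)$, $r_k=|\hat y_k|$ and $\gamma=c^y-e_0$, so that $\hat\gamma_k=r_k^2-1$. Consider, for $k\ne0$,
$$\begin{aligned}\dot{\hat y}_k&=\hat f_k-\big(2b\hat\gamma_k+\widehat{h(\gamma)}_k+\mu\big)\hat y_k,\\ \mu&=\operatorname{avg}_{k\ne0}\big(\operatorname{Re}(\hat f_k\overline{\hat y_k})-2b\hat\gamma_k^2-r_k^2\widehat{h(\gamma)}_k\big).\end{aligned}\tag{6}$$
For $H=h$ this is $\dot y=-\operatorname{grad}E$.

Define $p\in\mathbb T$ by $\hat p_k=\hat y_k/r_k$. Note that $|y-p|\le|\gamma|\le[\gamma]$. The orthogonal projection onto the tangent space of $\mathbb T$ at $p$ is
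$$\Pi_p=\tfrac12(I-B_p),\qquad (B_pv)_t=\sum_s(p*p)_{t+s}v_s.$$
Equation (6) gives $\dot{\hat p}_k=r_k^{-1}\widehat{\Pi_pf}_k$, and splits into
$$\dot{\hat\gamma}_k=-4br_k^2\hat\gamma_k+2\operatorname{Re}(\hat f_k\overline{\hat y_k})-2r_k^2\big(\widehat{h(\gamma)}_k+\mu\big),\tag{7}$$
$$\dot p=\Pi_pH(p)+\Pi_p\varrho,\qquad \hat\varrho=(r^{-1}-1)\hat f+\widehat{H(y)}-\widehat{H(p)}.\tag{8}$$
While $[\gamma]$ is below a small constant, a forcing $\varsigma$ in (6) adds $O(\varsigma)$ to these equations, and (7) yields
$$\tfrac d{d\tau}|\gamma|\le-|\gamma|+C(|f|+\varsigma),\qquad \tfrac d{d\tau}[\gamma]\le-[\gamma]+C([f]+\sqrt n\,\varsigma).\tag{9}$$

**Theorem 3.** *Let $\mathcal G\subset\mathbb T$ be a Borel set. Suppose $F:\mathcal G\to\mathbb R$ is $\Lambda$-Lipschitz on pairs of points at distance at most $n^{-0.48}$. If $F_0$ is a median of $F$ given $\mathcal G$, then*
$$\mathbb P(\mathcal G)\,\mathbb P(\mathcal G,\ |F-F_0|>\Lambda s)\le16e^{-cns^2}\qquad(0\le s\le n^{-0.48}).$$
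*If $\mathcal G$ is shift invariant, then outside an event of probability $n^{-20}$, $\xi\in\mathcal G$ implies that every $F(S^t\xi)$ is within $C\Lambda L$ of $\operatorname{avg}_tF(S^t\xi)$.*

*Proof.* The torus is a product of circles of radius $\sqrt{2/n}$. The tensorized logarithmic Sobolev inequality [7, Chapter 5] gives
$$\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le4e^{-cn\operatorname{dist}(\mathcal A,\mathcal B)^2}.$$
Apply this to the parts of $\mathcal G$ where $F\le F_0$ and where $F>F_0+\Lambda s$, and do the same for $-F$. This proves the inequality. Its left side is at least the square of its second factor. Take $s=CL$ and a union bound over shifts. ∎

In particular, if such a function satisfies $F(S^t\xi)=\chi(t)F(\xi)$ for a nontrivial character $\chi$, then $|F|\le C\Lambda L$. This follows by treating its real and imaginary parts, whose averages over shifts vanish.

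Call $\xi$ *typical* if
$$\big|\max_t\xi_t-\sqrt2L\big|\le\epsilon L,\qquad \#\{t:\xi_t\ge1.37L\}\le n^{0.07},\qquad[\xi^2]\le C_0L,$$
and its convolution powers satisfy $|\xi^{*j}|_\infty\le2L$ for $1\le j\le\ell$.

This shift invariant event has probability $1-o(1)$. Indeed, Theorem 3 bounds $[\xi^2]$. Each $\xi^{*j}$ has the law of $\xi$, and $\xi_t-1/n$ is subgaussian with variance proxy $1/n$. Since $1-1.37^2/2<0.07$, this gives all the upper bounds.

For the lower bound on the maximum we use [8, Proposition 2.1]. It concerns normalized sums of $m$ independent centered vectors in $\mathbb R^n$ with bounded entries and coordinate variances bounded below. Such a sum assigns to every box the same probability as the matching Gaussian, up to $O((\log^7(mn)/m)^{1/6})$. Here $m=(n-1)/2$, and $\sqrt n(\xi_t-1/n)$ has the covariance of $n$ independent standard normals minus their mean.

Now take an unforced solution of (6) from a typical $\xi$. Put $M=\max_tp_t>0$, and
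$$R(\tau)=\exp\Big(\alpha\int_0^\tau M\Big)\ \text{ if }H=h,\qquad R=1\ \text{ if }H=h^\flat.$$
Call the solution *regular* up to time $\tau\le1.01T$ if, on $[0,\tau]$, we have $R\le\ell^3$ and the following conditions. The constant $A$ is fixed in the proof of Theorem 5.

- **(a)** $[\gamma]\le n^{-0.4}$, and $|v|_4^2\le\epsilon L$ for $v=p*p$ and for $v=B_p(\chi p)$, where $\chi$ is any character. The trivial character gives $v=p$.
- **(b)** $|p|_\infty\le ALR$, and $\#\{t:|p_t|>100L\}\le n^{0.1}$.
- **(c)** $[p^2]\le AL(1+\sqrt\epsilon R)$.
- **(d)** $M\ge LR$ if $H=h$.

A regular solution satisfies
$$\begin{gathered}[H(p)]\le CL(1+\sqrt\epsilon R),\qquad |f|,\,|\gamma|,\,[\varrho]\le C\epsilon L,\\ [f],\,[\gamma]\le CLR,\qquad|\varrho|\le C\epsilon L^2R.\end{gathered}\tag{10}$$
The first bound holds because
$$|H(p)-2\alpha p^2|_1\le C|p|_4^2+Cn^{0.1}|p|_\infty^2.$$
For $f$ and $\gamma$, insert $|f|\le C(\epsilon L+|\gamma|^2)$ and $[f]\le[H(p)]+C|\gamma|$ into (9). For $\varrho$, use $|H(y)-H(p)|\le CLR|\gamma|$ and $|H(y)-H(p)|_1\le C|\gamma|$.

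By (d), or directly when $R=1$, we also have
$$\int_0^\tau LR\le C\log\ell,\qquad\int_0^\tau LR^2\le CR(\tau).\tag{11}$$

Next we compare a regular solution $y$ with a second solution $y'$ for the same $H$. The second solution starts in $\mathbb T$ and has forcing bounded by a constant $\varsigma\le n^{-0.9}$. It need not be regular. Let $\Delta$ denote primed minus unprimed, and put
$$\delta=\Delta p,\qquad D=|\delta|,\qquad\kappa=D+n^{-0.4},\qquad\omega=\epsilon L+D^{1.1}.$$
Let $a_t$ be the slope of $H$ between $p_t$ and $p_t'$, and let $a^+=\max(0,\max_ta_t)$. For small $D$,
$$\tfrac12a_t=\alpha(p_t+p_t')+O(\omega)\ \text{ if }H=h,\qquad a_t=O(L)\ \text{ if }H=h^\flat.\tag{12}$$

**Theorem 4.** *There is $c_0>0$ such that the following hold as long as $y$ is regular and $D\le c_0$.*

*(i) $[\gamma']\le C\kappa$ and $|\Delta\gamma|\le C(\kappa D+\varsigma)$.*

*(ii) The entries of $B_pH(p)$ and the numbers $Q_\chi=\sum_t\chi(t)p_t(\Pi_pH(p))_t$ change by at most $C\omega D$ when $p$ is replaced by $p'$.*

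*(iii) $\dot\delta_t=\frac12a_t\delta_t+O(\omega D+\varsigma)$ for every $t$.*

*(iv) $\dot D\le\big(\frac12a^++CL(1+\sqrt\epsilon R)+CD^{1.1}\big)D+C\varsigma$.*

*Proof.* (i) Suppose that so far $[\gamma']\le K\kappa$ and $|\Delta\gamma|\le K(\kappa D+\varsigma)$. Here $K$ is large and $c_0$ is small in terms of $K$. Both bounds hold at time $0$. With constants independent of $K$, we obtain in turn
$$|y|_\infty,|y'|_\infty\le C\kappa,\qquad|\Delta y|\le C(D+K\varsigma),\qquad[f']\le[f]+C|\Delta y|\le C\kappa,$$
$$|\Delta f|+[f]\,|\Delta y|\le C(\kappa D+\varsigma).$$
Subtract the two copies of (7). The terms nonlinear in $\gamma$ contribute $O(K\kappa)|\Delta\gamma|$. The terms containing $f$, including those inside $\mu$, contribute $O(|\Delta f|+[f]|\Delta y|+\kappa|\Delta\gamma|)$. Together with (9), this gives
$$\tfrac d{d\tau}|\Delta\gamma|\le-|\Delta\gamma|+C(\kappa D+\varsigma),\qquad\tfrac d{d\tau}[\gamma']\le-[\gamma']+C\kappa.$$
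The formula for $\dot{\hat p}$ gives $|\dot\delta|\le C(\kappa D+\varsigma)$. So $\kappa$ and $\kappa D+\varsigma$ have logarithmic derivatives $O(\kappa)$. For large $K$ the supposed bounds therefore persist.

(ii) Each quantity has the form $\sum_tv_tH(p_t)$, where $v$ is a shift of $p*p$ or $v=\Pi_p(\chi p)$. By (a), $|v|_4^2\le\epsilon L$. The Fourier coefficients of $p$ and $p'$ have modulus one, so $|\Delta v|\le CD$. By Hölder's inequality the change is at most
$$CD\,|p'|_4^2+C|v|_4\big(|p|_4+D\big)D\le C(\epsilon L+D^2)D.$$

(iii) Put $\zeta=y-p$. Then $|\Delta\zeta|\le C|\Delta\gamma|+[\gamma]D$. Since $H'$ is Lipschitz,
$$|\Delta(\Pi_p\varrho)|\le[\varrho]D+C\big([f]|\Delta\gamma|+[\gamma']|\Delta f|+\kappa|\Delta\zeta|+|\zeta|_\infty D\big)\le C(\omega D+\varsigma).\tag{13}$$
Here we used (10), (i) and $\kappa^2\le C\omega$. Now apply (8) and (ii).

(iv) By (13) it suffices to estimate
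$$\langle\delta,\Delta(\Pi_pH(p))\rangle=\langle\delta,(\Pi_{p'}-\Pi_p)H(p)\rangle+\sum_ta_t\delta_t(\Pi_{p'}\delta)_t.$$
By Parseval, the first term is at most $[H(p)]D^2$. For the second, let
$$U=\{t:|\delta_t|>L+D^{1.1}\}\cup\{t:|p_t|>100L+D^{1.1}\}.$$
The first set has at most $D^{-0.2}$ points and is empty if $D\le L$. The second has at most $n^{0.1}$ points and is empty if $D\ge n^{-0.1}$. Thus $|U|\le2\min(n^{0.1},1/D)$. The sum outside $U$ is at most $C(L+D^{1.1})D^2$.

The Fourier coefficients of $\delta-\Pi_p\delta$ and of $\delta-\Pi_{p'}\delta$ have modulus $|\hat\delta_k|^2/2$. These two vectors therefore have entries at most $D^2/2$ in absolute value, and norm at most $D^{3/2}$ on $U$. Also, the $U\times U$ block of the projection $\Pi_p$ has norm at most
$$\tfrac12\big(1+|U|\,|p*p|_\infty\big)\le\tfrac12+n^{-0.14}.$$
Since $|a|_\infty\le C\kappa$, the sum over $U$ is at most
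$$a^+\sum_{t\in U}(\Pi_p\delta)_t^2+C\kappa D^{5/2}\le\big(\tfrac12a^++C\kappa(n^{-0.14}+D^{1/2})\big)D^2.$$
Finally, $\kappa(n^{-0.14}+D^{1/2})\le C(L+D^{1.1})$. ∎

The factor $\frac12$ in (iv) is essential. It makes the sensitivity to the initial noise grow no faster than the leading term $M^2$.

**Theorem 5.** *With probability $1-o(1)$, the unforced solution for $H=h$ is regular until a time $\tau_*$ at which $R=\ell^3$. Uniformly on $[0,\tau_*]$,*
$$\dot p_t=\alpha p_t^2+O(\epsilon M^2),\qquad M=(\sqrt2+o(1))LR,\qquad \frac1R=1-(1+o(1))\frac\tau T.$$

*Proof.* We treat $h^\flat$ first and then $h$. In each case we use induction over the times in $n^{-3}\mathbb Z\cap[0,1.01T]$, discarding probability at most $n^{-10}$ at each time. We show that regularity up to such a time implies (a)–(d) with room to spare. The solution moves by $O(n^{-3})$ before the next time, so it remains regular unless $R$ reaches $\ell^3$. The bound on $[\gamma]$ is already improved by (10).

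*Step 1: an estimate for both choices of $H$.* Let $\mathcal G$ be the shift invariant set of starting points that are regular up to $\tau$ and have $R(\tau)\le2^j$, where $1\le2^j\le2\ell^3$. Take two such points at distance at most $n^{-0.48}$. Theorem 4(iv), (11) and (12) give
$$D(\tau)\le CR(\tau)R'(\tau)D(0)\le C4^jD(0).$$
Here continuity keeps $D\le n^{-0.46}$, so that $D^{1.1}\le\epsilon L$.

By Theorem 4(ii), Theorem 3 applies to the entries of $B_pH(p)$ and to $Q_\chi$, with $\Lambda=C4^j\epsilon L$. The average entry of $B_pH(p)$ is $\operatorname{avg}_tH(p_t)=O(1/n)$. A shift by $t$ multiplies $Q_\chi$ by $\chi(t)$. A union bound over $j$ and $\chi$ shows that $|B_pH(p)|_\infty$ and all $Q_\chi$ with $\chi\ne1$ are $O(\epsilon L^2R^2)$. By (8), (10) and (11),
$$\dot p_t=\tfrac12H(p_t)+O(\epsilon L^2R^2),\qquad[p^2]\le C_0L+C\epsilon LR.\tag{14}$$
This improves (c) if $A\ge2C_0$.

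*Step 2: $H=h^\flat$.* Equation (14) gives $p_t\ge-3L$ and $|p|_\infty\le C_1L$, with $C_1$ independent of $A$. Fix $A=2\max(C_0,C_1,3)$. If $\xi_t<1.37L$, comparison with $\dot\rho=\alpha\rho^2+o(L^2)$ gives, up to time $1.01T$,
$$p_t\le\frac{L}{1/1.37-1.01/\sqrt2}+o(L)<64L.$$
So at most $n^{0.07}$ entries exceed $64L$. This improves (b).

Let $v$ be one of the unit vectors in (a), and take $j=0$ in Step 1. By induction $\mathbb P(\mathcal G)\ge\frac12$. The vector $v$ is a $C$-Lipschitz function of $\xi$ in the sense of Theorem 3.

Given $\mathcal G$, the numbers $|v_t|$ have the same law. For $v=p*p$ this uses that $n$ is odd. Their median is thus at most $\sqrt{2/n}$. Integrating the tail bound of Theorem 3 gives $\mathbb E(|v|_4^4\mid\mathcal G)\le C/n$. Applying Theorem 3 to $|v|_4$ itself then gives $|v|_4^2\le Cn^{-1/2}=o(\epsilon L)$. This improves (a) and completes the induction for $h^\flat$.

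*Step 3: $H=h$.* Let $y'$ be the solution from Step 2 with the same starting point. It solves the equation for $h$ with forcing
$$|h(y')-h^\flat(y')|\le CL^2n^{0.035}.$$
Theorem 4(iv) gives $D\le CRTL^2n^{0.035}\le n^{-0.46}$. So the improved form of (a) passes from $p'$ to $p$. Moreover, at most $n^{0.07}+n^{0.08}$ entries of $p$ exceed $65L$ in absolute value.

By (14), $\dot M=\alpha M^2+O(\epsilon L^2R^2)$, and hence $\frac d{d\tau}(M/R)=O(\epsilon L^2R)$. By (11),
$$M/R=M(0)+O(\epsilon L\log\ell),\qquad\min_tp_t\ge-2L-C\epsilon LR.$$
This improves (b) and (d), and completes the induction. Finally,
$$\tfrac d{d\tau}R^{-1}=-\alpha M/R=-(1+o(1))/T,$$
so $R$ reaches $\ell^3$ before $1.01T$. ∎

Partition the starting points covered by Theorem 5 into measurable sets $\mathcal W_t$ such that $p_t(\tau_*)=M(\tau_*)$ on $\mathcal W_t$. Let $\Theta_t:\mathbb T\to\mathbb T$ be the flow of the vector field $\xi\mapsto\Pi_\xi e_t$ for time
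$$s_0=L\ell^{-2}.$$
This is the push described above.

**Theorem 6.** *Fix a sufficiently small $\eta_0>0$. Let $y$ be the unforced solution from $\xi\in\mathcal W_t$, and let $y'$ be any path from $\Theta_t\xi$. Then $d=\delta_t$ reaches $\eta_0$ at a time $\tau_c=(1+o(1))T$, with $\tau_c<\tau_*$. Until then,*
$$\dot d\ge\tfrac\alpha2d^2,\qquad D\le Cd,\qquad\max_{s\ne t}|\delta_s|\le C(\epsilon+d^{0.1})\,d,$$
*where $C$ does not depend on $\eta_0$.*

*Proof.* Take $t=0$. While $p_0\ge M/2$, both $1/p_0$ and $1/M$ have derivative $-\alpha+O(\epsilon)$. They agree at $\tau_*$. Integrating backwards gives $p_0=(1+O(\epsilon))M$ on all of $[0,\tau_*]$. In particular,
$$\int_0^{\tau_*}(M-p_0)=o(1).\tag{15}$$

Put $\beta=\max_{s\ne0}|\delta_s|/d$. Initially $\delta=\frac12s_0(e_0-\xi*\xi)+O(s_0^2)$. So $d(0)\sim s_0/2$, $D(0)\le3d(0)$ and $\beta(0)\le CL$.

Work on the maximal interval in $[0,\tau_*]$ on which $D\le Kd$, $\beta\le\frac12$ and $s_0/4\le d\le\eta_0$. There the forcing is smaller than $\omega d$. Theorem 4 gives
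$$\begin{aligned}\dot d/d&=\alpha(2p_0+d)+O(K\omega),\\ \dot D/D&\le\alpha(2M+d)+CL(1+\sqrt\epsilon R)+C\omega,\\ \dot\beta&\le2\alpha(M-p_0)\beta+CK\omega.\end{aligned}\tag{16}$$
If $\eta_0$ is small in terms of $K$, the first line gives $\dot d\ge\frac\alpha2d^2$. Hence
$$K\int\omega\le CK^{2.1}(\epsilon+d^{0.1}).$$
Using (11) and (15), we obtain
$$\log(D/d)\le C_2+CK^{2.1}(\epsilon+d^{0.1}),\qquad\beta\le CK^{2.1}(\epsilon+d^{0.1}),$$
with $C_2$ independent of $K$. Choose $K=e^{C_2+1}$, and then choose $\eta_0$ small. The interval can now end only when $d=\eta_0$ or $\tau=\tau_*$.

Let $X=\exp(-\alpha\int d)$. By (15) and the first line of (16), $dX\asymp s_0R^2$. Since $\dot X=-\alpha dX$ and $\dot R\asymp LR^2$,
$$1-X\asymp(R-1)/\ell^2.$$
As $X>0$, we have $R\le C\ell^2$ throughout the interval. So it ends with $d=\eta_0$, before $\tau_*$.

While $R\le\ell$, we have $X\ge\frac12$ and $d\le CL$. Therefore $R(\tau_c)\ge\ell$, and Theorem 5 gives $\tau_c=(1+o(1))T$. ∎

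**Theorem 7.** *In the setting of Theorem 6, for all $\tau\ge\tau_c$,*
$$|y'(\tau)-e_t|\le Ce^{-(\tau-\tau_c)}+n^{-5/4}.$$

*Proof.* Take $t=0$, and write $y,\gamma,\mu$ for the quantities along the path $y'$. Put $m=y_0$ and $y^\circ=y-me_0$.

For $\tau\le n$, the energy bound gives $|\gamma|\le C$, and hence $|\mu|\le C$. Also $[f]\le|f|_1\le C$. Equation (6) then gives $\dot r_k\le C+Cr_k-2br_k^3$, so $r_k\le C$.

Let $\tau_1$ be the time at which $d=\epsilon$. On $[\tau_1,\tau_c]$, Theorems 4 and 6 give
$$m=d+O(d^2),\qquad|\gamma|,|\mu|\le Cd^2,\qquad[\gamma]\le Cd,\qquad|y^\circ|_4\le Cd^{1.05}.\tag{17}$$
By (10), the regular solution satisfies $|p-\xi|\le C\epsilon LT\le C\epsilon$. Thus $|y(\tau_1)-\xi|=o(1)$.

*Step 1: no second peak forms.* For $\zeta$ on the unit circle, solve
$$\dot\psi=h(m)-\big(2b(|\psi|^2-1)+\mu\big)\psi,\qquad\psi(\tau_1,\zeta)=\zeta,\tag{18}$$
using the functions $m(\tau)$ and $\mu(\tau)$ of the path. As above, $|\psi|\le C$. Define a real signal $Y$ by $\hat Y_0=1$ and $\hat Y_k=\psi(\tau,\hat\xi_k)$ for $k\neq0$. Put $Z=|y-Y|$.

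By (6), the coefficients $\hat y_k$ with $k\ne0$ obey the same equation as $\psi$, up to an error of root mean square at most
$$C(|y^\circ|_4+|\gamma|_4)^2+Cn^{-5/4}.\tag{19}$$

Suppose $\psi(\tau,\cdot)$ has a Lipschitz constant bounded independently of $n$. Approximate $\psi$ and $|\psi|^2$ uniformly by their Fejér sums. The monomials $\zeta^{\pm j}$ correspond to $\xi^{*j}$ and its reflection, whose entries are at most $2L$ in absolute value for $1\le j\le\ell$. So, away from the origin, the entries of $Y$ and $c^Y$ are uniformly $o(1)$. Both vectors are bounded in Euclidean norm. Consequently
$$|y^\circ|_4+|\gamma|_4\le CZ+o(1).\tag{20}$$

On $[\tau_1,\tau_c]$, all the moduli $r_k$ and $|\psi|$ are within $C\eta_0$ of one. In polar coordinates (18) reads
$$\dot\theta=-h(m)\frac{\sin\theta}r,\qquad\dot r=h(m)\cos\theta-\mu r-2b(r^3-r).$$
The last term is contracting, and the others are $Cd^2$-Lipschitz. Since $\dot d\ge\frac\alpha2d^2$, we have $\int d^{1.05}\le C$. Gronwall's inequality in these coordinates shows that $\psi(\tau,\cdot)$ is $C$-Lipschitz.

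By (17) and (20), the error (19) is now at most $Cd^{1.05}(Z+o(1))$. A second use of Gronwall's inequality gives $Z=o(1)$ up to $\tau_c$.

For any fixed $\sigma$, the same two arguments work on $[\tau_c,\tau_c+\sigma]$ in Cartesian coordinates, because the interval and all coefficients are bounded. On that interval $Z$, $|y^\circ|_4$ and (19) are therefore $o(1)$.

*Step 2: the path comes close to $e_0$.* On $[\tau_c,\tau_c+\sigma]$, Step 1 shows that, up to a constant,
$$E=\tfrac12\sum_tu(\gamma_t)-g(m)+o(1).$$
At $\tau_c$ the right side is at most $C\eta_0^4-c\eta_0^3+o(1)<0$. The energy can increase only by $o(1)$. So $m$ stays positive and $h(m)\ge c$, with $c$ independent of $\sigma$.

For $\zeta\ne\pm1$, equation (18) gives
$$\frac d{d\tau}\frac{\operatorname{Re}\psi}{|\operatorname{Im}\psi|}=\frac{h(m)}{|\operatorname{Im}\psi|}.$$
This is nonnegative before $\tau_c$ and at least $c$ afterwards. The points $\hat\xi_k$ are asymptotically equidistributed, because $\operatorname{avg}_k\hat\xi_k^j=(\xi^{*j})_0$.

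It follows that on $[\tau_c+\sigma/2,\tau_c+\sigma]$ the root mean square of $\hat y_k-r_k$ is *small*. By this we mean that it tends to zero when first $n\to\infty$ and then $\sigma\to\infty$.

At some time in this interval, $|\operatorname{grad}E|^2\le C/\sigma$. At that time the cubic
$$\big(2b(r^2-1)+\mu\big)r-h(m)=(r-r_*)\big(2br^2+2br_*r+h(m)/r_*\big)$$
has small root mean square at the points $r_k$. Here $r_*\le C$ is its positive root. The second factor is at least $c$ for $r\ge0$, so $|y-r_*e_0|$ is small. Since $|y|=1$, so is $|y-e_0|$. Thus the path enters any fixed neighborhood of $e_0$ within a bounded time after $\tau_c$.

*Step 3: it stays there.* Let $v=y-e_0$ and $q=u'(\gamma)$. We have $1-m=\langle v,y\rangle=\frac12|v|^2$, and
$$\langle v,f\rangle=-\tfrac12h(m)|v|^2+O(|v|^3),\qquad\mu=h(m)+O(|v|^2+|\gamma|^2).$$
Also $\operatorname{Re}(\overline{\hat v_k}\hat y_k)=\frac12(\hat\gamma_k+|\hat v_k|^2)$ and $\hat q_k\ge-2b-C|\gamma|^2$. Hence
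$$\langle v,q*y\rangle=\tfrac12\langle q,\gamma\rangle+\tfrac12\operatorname{avg}\hat q|\hat v|^2\ge c|\gamma|^2-(b+C|\gamma|^2)|v|^2.$$
When $|v|$ is below a small constant, (6) now gives
$$\tfrac d{d\tau}|v|\le-\big(h(m)-b-C|v|\big)|v|+n^{-5/4}\le-|v|+n^{-5/4},$$
by (3). This holds from then on and proves the claim. ∎

**Theorem 8.** *Let $x\in\mathbb T$ be any white exemplar. Let $N\ge n^6$ and $\nu\le n^{-4}$. With probability $1-o(1)$, uniformly in $x$, there are a shift $t$ and a time*
$$\tau_c=(1+o(1))\,\frac4{3\pi}\sqrt{\frac n{2\log n}}$$
*such that the iterates of gradient descent satisfy*
$$|y(\tau)-\xi|\le\frac C{(\log n)^{1/4}}+\frac C{\tau_c-\tau}\qquad(\tau<\tau_c),$$
$$|y(\tau)-S^tx|\le Ce^{-(\tau-\tau_c)}+n^{-5/4}\qquad(\tau\ge\tau_c).$$

*Proof.* Take $x=e_0$. Consider a path $y'$ from $\xi'=\Theta_t\xi$, where $\xi\in\mathcal W_t$. Theorem 7 gives the second bound. Before $\tau_c$,
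$$|y'-\xi'|\le|\gamma'|+D+|p-\xi|+s_0\le C(\epsilon+d).$$
The inequality $\dot d\ge\frac\alpha2d^2$ implies $d\le2/(\alpha(\tau_c-\tau))$, which gives the first bound.

It remains to show that the sets $\Theta_t\mathcal W_t$ cover almost all of $\mathbb T$. They are disjoint, since a path cannot end near two different impulses.

Use one phase $\theta_k$ from each pair $\{k,-k\}$ as coordinates. The field $\Pi_\xi e_0$ is $\dot\theta_k=-\sin\theta_k$, and its divergence is $-\frac12(n\xi_0-1)$. During the push from a typical point, $|\xi_0|\le3L$. By this and its shifted versions, the Jacobian of $\Theta_t$ on $\mathcal W_t$ is at least $e^{-2nLs_0}=e^{-2/\ell}$. Therefore
$$\mathbb P\Big(\bigcup_t\Theta_t\mathcal W_t\Big)\ge e^{-2/\ell}\sum_t\mathbb P(\mathcal W_t)=1-o(1).$$
By Theorem 1, the iterates lie on a path with probability $1-o(1)$. ∎

After whitening, Theorem 8 applies to every $x\in\mathbb S$ with no vanishing Fourier coefficient. This is the full rank condition of [3, Theorem 4]. Run descent on the exemplar with coefficients $\hat x_k/|\hat x_k|$, and display each iterate with its coefficients multiplied by $|\hat x_k|$. The displayed image starts as the random phase noise of $x$ and ends as a shift of $x$. Both error bounds are multiplied by at most $[x]$.

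## V. Connections to Previous Work

Mongia et al. [3] describe the zero sets of the two energies, but not the descent. Ustyuzhaninov et al. [2] remark that the stopping rule trades similarity against variability. They also report anecdotal cases of exact reconstruction in deeper random networks. Bruna and Mallat [9] study the measures that gradient descent produces from white noise. The reading of the Gram energy as a kernel discrepancy, used in Theorem 1, is due to Li et al. [10].

The closest optimization problem comes from multireference alignment. On $\mathbb T$, the cubic part of $-E$ is proportional to
$$\sum_{k,l}\cos(\theta_k+\theta_l-\theta_{k+l}),$$
where $\theta$ is the phase difference between $y$ and $x$. This is the bispectrum objective of Bendory et al. [11] with unit weights. They observe experimentally that local optimization recovers the signal from a random start. Fan et al. [12] show that weighted versions can have spurious local optima. We know of no earlier proof of recovery from a random start for the ReLU Gram energy. Our proof does not need the absence of spurious minima.

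Slow escape governed by the lowest informative degree is familiar from Ben Arous et al. [13]. The race between initial correlations appears in teacher–student models, as in Ren et al. [14]. Waber et al. [15] study escape times in models with symmetry. The added difficulty here is that $(n-1)/2$ Fourier magnitudes are held nearly fixed, which produces the coupling $B_p$.

Perturbing the input while hardly changing its law is in the spirit of Chatterjee [16]. A separation between the time needed to generate and the time needed to memorize was found in the training of diffusion models by Bonnaire et al. [17].

## VI. Discussion

For a white exemplar, the two solution sets of [3] are two stages of one trajectory. The iterates stay near a solution of the linear model for a time of order $\sqrt{n/\log n}$, and then move to a solution of the ReLU model. For fixed $\eta$, passing from within $\eta$ of the first to within $\eta$ of the second takes time $O(1/\eta)$. In this model, any variability beyond a shift is due to stopping early.

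Three limitations remain. First, for an exemplar that is not whitened we have proved only the first stage, Theorem 2. Second, the filters are Gaussian and as large as the image, and the width $n^6$ is not optimized. Small filters may behave differently. Third, several errors decay only as powers of $\log n$, so the constant in $\tau_c$ is an asymptotic one and need not be accurate at practical image sizes.
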